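# M-Oja: An Algorithm with Additive Network Delay for Distributed, Streaming PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of the dominant eigenvector of a covariance matrix by $N$ nodes that observe separate data streams and exchange messages only with their neighbors. The C-DIEGO algorithm of Zulqarnain, Gang, and Bajwa attains the error $\mathcal O(1/\sqrt{Nt})$ by running a network-wide consensus after every sample. We introduce *Multiscale Oja (M-Oja)*, which attains this error with at most one communication round per sample. Let $\kappa$ be the noise variance divided by the squared eigengap. On every connected graph of diameter $D$, the optimal rate holds after $\mathcal O(D)+\tilde{\mathcal O}(\kappa/N+\sqrt\kappa+1)$ time slots, so the network delay no longer multiplies a function of the eigengap. Even before a message can cross the network, each node has the accuracy of all samples in a ball of radius proportional to $t$ around it. A lower bound for arbitrary algorithms matches this accuracy up to a constant rescaling of time. The guarantees need no almost-sure bound on the data and are logarithmic in the inverse failure probability.**

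***Index Terms*—Consensus, distributed learning, minimax lower bounds, Oja's method, principal component analysis, streaming data**

## I. Introduction

A network of $N$ nodes, each observing one sample per time slot, has seen $Nt$ samples by time $t$. For Principal Component Analysis (PCA), one would like every node to estimate the dominant eigenvector $\mathbf q_1$ of the covariance matrix as accurately as a machine holding all these samples. The nodes should do so while storing only a few vectors and communicating no faster than the data arrive.

Zulqarnain, Gang, and Bajwa [1] obtained the desired accuracy on arbitrary connected networks with C-DIEGO, a consensus-based version of Oja's method [2]. Write $\kappa=v/\Lambda^2$, where $v$ bounds the variance of a sample's outer product and $\Lambda$ is the eigengap. With probability $1-\rho$, the leading term in their bound on the squared error has order $\kappa\log(1/\rho)/(\rho^3Nt)$.

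The communication cost of that guarantee is large. Every sample is followed by $\mathcal O(T_{mix}\log(Nt))$ consensus rounds, and the transient term falls below one only after more than $\kappa/\rho$ samples per node. The guarantee therefore begins after order $\kappa T_{mix}$ rounds or more, which is $\kappa N^2$ on a ring. (We read $T_{mix}$ as the total-variation mixing time. With the Euclidean norm printed in [1], it would stay bounded on arbitrarily long lazy rings.)

We show that this product can be replaced by a sum. Network-wide agreement between updates is unnecessary. It suffices to average often over small neighborhoods and rarely over large ones.

### A. Relation to Prior Work

On a single machine, near-optimal rates for Oja's method were proved in [3], [4]. Gu, Kumar, Tian, and Yang [5] recently showed that a variance bound alone suffices, even without an eigengap, and obtained high confidence by aggregating independent runs. Like [3], [5], we analyze second moments of unnormalized iterates.

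Among distributed methods, Raja and Bajwa [6] obtain a linear speedup using an exact network sum in each update, with mini-batches to absorb its latency. Averaging local eigenvectors once [7] avoids repeated sums, but each node must first be accurate on its own, which takes order $\kappa$ samples per node. Passing one iterate along a random walk [8] uses only one node's sample at a time. Aggregating full covariance matrices takes order $d^2$ memory in dimension $d$.

For stored data and a weight matrix with spectral gap $g$, DeEPCA [9] uses $\tilde{\mathcal O}(g^{-1/2}\lambda_1/\Lambda)$ rounds, where $\lambda_1$ is the top eigenvalue. The accelerated method of Aguié, Even, and Massoulié [10] uses $\tilde{\mathcal O}(g^{-1/2}\sqrt{\lambda_1/\Lambda})$ rounds. Both bounds are products of a network term and a conditioning term, as is the recent bound for decentralized stochastic convex optimization in [11]. We know of no earlier streaming PCA guarantee with near-linear memory in which the network term is additive and the burn-in is sublinear in $\kappa$.

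Several of our tools come from other settings. Hierarchical averaging has been used for stochastic gradient descent [12], [13], where the benefit of using only nearby nodes has also been quantified [14], [15]. Polynomial acceleration of gossip is developed in [16], [17]. Our stability argument resembles the second-moment method for directed polymers [18]. The two-stage step size follows [19], and the rule for selecting among runs is the generalized median of Nemirovski and Yudin, as presented in [20].

### B. Our Contributions

Our main contribution is Theorem 1, which covers two variants of M-Oja. The *gossip variant* communicates only through a fixed weight matrix, as C-DIEGO does. On bounded-degree graphs with Metropolis weights, it reaches the centralized rate after $\tilde{\mathcal O}(g^{-1/2}+\kappa/N+\sqrt\kappa+1)$ slots. The *tree variant* uses a schedule precomputed from the graph. It replaces $g^{-1/2}$ by the diameter, allows any degrees, and gives a guarantee at each node even before the diameter has elapsed. Both variants remove the factor $\rho^{-3}$ and the boundedness assumption from the theorem of [1].

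Our second contribution, Theorem 2, shows that this per-node error is minimax optimal on every graph, up to a constant rescaling of time.

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, $\mathbf e_i$ for a standard basis vector, and $\log$ for the base-two logarithm. The symbol $\tilde{\mathcal O}$ hides logarithmic factors. For nonzero vectors, $\operatorname{dist}(\mathbf x,\mathbf y)$ is the sine of the angle between their spans. For unit vectors it equals $\|\mathbf x\mathbf x^T-\mathbf y\mathbf y^T\|_2$, so it satisfies the triangle inequality.

Sec. II gives the model, and Sec. III presents the algorithm and its analysis. Sec. IV discusses optimality, and Sec. V concludes. The appendices prove the two lemmas and the lower bound.

## II. Problem Formulation

The network is a fixed, connected, undirected graph with $N\ge2$ nodes and diameter $D$. Let $\mathcal B(i,R)$ be the set of nodes within distance $R$ of node $i$. In slot $t$, node $i$ receives a sample $\mathbf x_{i,t}\in\mathbb R^d$, where $d\ge2$. One communication round follows, in which each node may send one vector in $\mathbb R^d$ to each neighbor.

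The samples are i.i.d. with mean zero and covariance $\mathbf\Sigma$. The eigenvalues of $\mathbf\Sigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $\mathbf q_1,\dots,\mathbf q_d$. We assume that, for known $v,\Lambda>0$,

$$\big\|\mathbb E[(\mathbf x_{i,t}\mathbf x_{i,t}^T-\mathbf\Sigma)^2]\big\|_2\le v,\qquad \lambda_1-\lambda_2\ge\Lambda, \tag{1}$$

and we set $\kappa=v/\Lambda^2$. The variance bound is assumption A2 of [1]. Their almost-sure bound A1 is not needed. As in [1], the nodes share a random initialization.

The estimate held by node $i$ at the end of slot $t$ is a unit vector $\mathbf v_{i,t}$, and its error is $\operatorname{dist}(\mathbf v_{i,t},\mathbf q_1)$.

## III. Proposed Algorithm: Multiscale Oja (M-Oja)

To *apply* an $N\times N$ matrix $\mathbf M$ means to replace the vector $\mathbf u_i$ at each node by $\sum_j\mathbf M(i,j)\mathbf u_j$. We call $\mathbf M_1,\mathbf M_2,\mathbf M_4,\dots$ a *mixing family with constant $a\ge1$* if, for each power of two $m$:

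- **M1:** $\mathbf M_m\mathbf 1=\mathbf 1$, $\|\mathbf M_m\|_2\le1$, and $\mathbf M_m$ can be applied in at most $8m$ rounds.
- **M2:** In any finite product of members of the family that has $\mathbf M_m$ as a factor, every row has squared norm at most $a/m+1/N$.

Let $m(k)$ be the largest power of two dividing $k$. After its $k$th update, M-Oja applies $\mathbf M_{m(k)}$, so the scales follow the pattern $1,2,1,4,1,2,1,8,\dots$.

The rule SELECT takes $K$ vectors and normalizes them, replacing any zero vector by $\mathbf e_1$. For each one, it finds the smallest closed $\operatorname{dist}$-ball centered there that contains more than $K/2$ of them. It returns a vector whose ball has the least radius.

---

**Algorithm 1** Multiscale Oja (M-Oja)

**Input:** $v$, $\Lambda$, a failure probability $\rho$, and a mixing family with constant $a$.

**Initialize:** Set $K=\lceil8\ln(1/\rho)\rceil$. All nodes share independent vectors $\mathbf z_1,\dots,\mathbf z_K\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and start with the estimate $\mathbf e_1$.

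For $T=1,2,4,\dots$, perform the following *epoch* in slots $T,\dots,2T-1$.

1. Set $\eta=\log(2+dNT/(K\kappa))$. Let $n$ be the least power of two with $n\ge4\eta(1+\sqrt{a\kappa})$. Set $b=\lfloor T/(4Kn)\rfloor$ and
$$\beta=\frac n\eta,\qquad \tau_k=\beta+\max\{k-n/2,0\},\qquad \alpha_k=\frac{2}{\Lambda\tau_k}. \tag{2}$$
Skip the epoch if $b=0$ or if Steps 2 and 3 do not fit in $T$ slots.

2. For $h=1,\dots,K$, perform the following *run*. Set $\mathbf u_{i,0}=\mathbf z_h$ at all nodes. For $k=1,\dots,n$, compute
$$\mathbf u_{i,k}=\sum_j\mathbf M_{m(k)}(i,j)\,(\mathbf I+\alpha_k\mathbf A_{j,k})\,\mathbf u_{j,k-1}, \tag{3}$$
where $\mathbf A_{j,k}$ is the mean of $\mathbf x\mathbf x^T$ over the next $b$ samples at node $j$. Store $\mathbf u_{i,n}$.

3. Apply the *output stage* described below to the stored vectors, and replace each node's estimate by the result.

---

The product $\mathbf A_{j,k}\mathbf u_{j,k-1}$ is accumulated one sample at a time. Samples arriving outside these batches are discarded. A node stores $\mathcal O(K)$ vectors and one message buffer per link. The iterates in (3) are deliberately left unnormalized, because linearity keeps averaging from introducing a bias.

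*Gossip variant.* Let $\mathbf W$ be a symmetric, doubly stochastic matrix that respects the graph, with weight at least $w>0$ on every edge. Let $1-g$ be its second largest eigenvalue. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define

$$\mathbf M_m=\frac{\mathbf I+2\sum_{k=1}^m\mathsf T_k(\mathbf W)}{2m+1},\qquad \mathbf F=\frac{\mathsf T_{R_g}(\mathbf W+g\mathbf I)}{\mathsf T_{R_g}(1+g)},\qquad R_g=\Big\lceil\frac{2\ln(2N)}{\sqrt g}\Big\rceil. \tag{4}$$

The output stage applies $\mathbf F$ to the result of each run, and every node then applies SELECT. About the network, a node needs to know only its row of $\mathbf W$ and the numbers $N,g,w$.

*Tree variant.* Here $\mathbf M_m$ averages exactly within blocks of at least $\min\{m,N\}$ nodes, which are constructed from a spanning tree in Appendix A.

For the output stage, put $R=\min\{\lfloor T/12\rfloor,D\}$. Scan the nodes in nonincreasing order of $|\mathcal B(\cdot,R)|$. Declare a node a *center* if its ball is disjoint from the balls of all earlier centers. Each center collects the $K$ averages over its ball and applies SELECT. Node $i$ adopts the result of the earliest center $c(i)$ within distance $2R$. The blocks and centers do not depend on the data and are computed in advance.

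### A. Convergence Analysis

**Theorem 1.** *Assume (1) and let $\rho\in(0,1/2]$. Run Algorithm 1 with $a=8/\sqrt{\max\{w,g\}}$ in the gossip variant and $a=1$ in the tree variant. For a time $t$, put*

$$\ell=\log\big(dNt(1+1/\kappa)\big),\qquad t_\star=K\Big[\frac{\kappa\log^2d}{N}+(1+\sqrt{a\kappa})\,\ell^2\Big].$$

*There is an absolute constant $C$ with the following properties.*

*(a) In the gossip variant, if $t\ge C(t_\star+Kg^{-1/2}\log N)$, then with probability at least $1-\rho$,*

$$\max_{i=1,\dots,N}\big\|\mathbf q_1\mathbf q_1^T-\mathbf v_{i,t}\mathbf v_{i,t}^T\big\|_2^2\le\frac{C\kappa\ln(1/\rho)}{Nt}. \tag{5}$$

*(b) In the tree variant, if $t\ge Ct_\star$, then for each node $i$, with probability at least $1-\rho$,*

$$\big\|\mathbf q_1\mathbf q_1^T-\mathbf v_{i,t}\mathbf v_{i,t}^T\big\|_2^2\le\frac{C\kappa\ln(1/\rho)}{t\,|\mathcal B(i,t/48)|}. \tag{6}$$

*If also $t\ge48D$, all nodes hold the same estimate, and (5) holds with probability at least $1-\rho$.*

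The threshold $t_\star$ depends on $t$ only through a logarithm. In part (b), it depends on the graph only through $N$. In part (a), the Metropolis weights used in [1] give $a=\mathcal O(1)$ on bounded-degree graphs, however small $g$ is.

The proof uses two lemmas. The first contains all the facts we need about the network.

**Lemma 1.** *Both variants define mixing families, with the constants $a$ in Theorem 1. Moreover:*

*(a) The gossip output stage takes $KR_g$ rounds. The rows $\mathbf f_i$ of $\mathbf F$ sum to one and satisfy $\sum_i\|\mathbf f_i-\mathbf 1/N\|^2\le1/N$.*

*(b) The tree output stage takes at most $3R+K$ rounds. For every $i$, the center $c(i)$ exists and $|\mathcal B(c(i),R)|\ge|\mathcal B(i,R)|$.*

Lemma 1 is proved in Appendix A. The second lemma says that a weighted average of the iterates from one run has the accuracy expected from averaging independent estimates.

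**Lemma 2.** *Assume (1). Consider one run of (2)–(3) with a mixing family of constant $a$, where $\eta\ge1$ and $n$ is a power of two. Put $L=1+\log n$. Let $\mathbf f_0,\dots,\mathbf f_N\in\mathbb R^N$ be deterministic vectors whose entries sum to one, and let*

$$\psi\ge\|\mathbf f_0\|^2+\sum_{i=1}^N\|\mathbf f_i-\mathbf f_0\|^2.$$

*Suppose that*

$$\beta\ge4(1+\sqrt{a\kappa}),\qquad b\ge8L,\qquad d\,2^{-\eta}\le\frac{\kappa}{Nnb},\qquad nb\ge10^5\psi\kappa\eta^2. \tag{7}$$

*Then, with probability at least $3/4$, all the vectors $\mathbf y_i=\sum_j\mathbf f_i(j)\mathbf u_{j,n}$ are nonzero and satisfy*

$$\operatorname{dist}^2(\mathbf y_i,\mathbf q_1)\le4\cdot10^6\,\frac{\psi\kappa}{nb}.$$

The proof is in Appendix B. Its main point is that noise introduced $s$ updates ago has already been spread over order $\min\{s/a,N\}$ nodes. Summing over $s$, incomplete mixing therefore adds only a harmonic series to the variance. Each scale also uses about the same number of rounds, so a run takes only $\mathcal O(n\log n)$ rounds.

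*Proof of Theorem 1.* Let $T$ be the length of the last epoch that ends by slot $t$, so that $t/4<T\le t$. Throughout, $C$ is taken sufficiently large.

We first check that the epoch is not skipped. Since $\eta\le\ell$, we have $n\le8\ell(1+\sqrt{a\kappa})\le t$, and hence $L\le\ell$. It follows that

$$KnL\le8K(1+\sqrt{a\kappa})\ell^2\le T/32.$$

Consequently,

$$b\ge8L,\qquad \frac{T}{8K}\le nb\le\frac{T}{4K}. \tag{8}$$

Because $\sum_{k\le n}m(k)=n(1+\frac12\log n)\le nL$, the runs take at most $K(nb+8nL)\le T/2$ slots. By Lemma 1 and the hypothesis on $t$, either output stage takes at most $T/2$ slots.

Next we choose the weights in Lemma 2. In part (a), take $\mathbf f_0=\mathbf 1/N$, let $\mathbf f_1,\dots,\mathbf f_N$ be the rows of $\mathbf F$, and set $\psi=2/N$. In part (b), fix $i$, let all the weight vectors be uniform on $\mathcal B(c(i),R)$, and set $\psi=1/|\mathcal B(i,R)|$. Connectivity gives $|\mathcal B(i,R)|\ge\min\{N,T/12\}$. In both cases, therefore, $\psi\le2/N+12/T$.

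The first two conditions in (7) hold by the choice of $n$ and by (8). For the third, put $x=NT/(K\kappa)$. Then $d2^{-\eta}\le1/x\le\kappa/(Nnb)$. For the fourth, (8) gives

$$\frac{\psi\kappa\eta^2}{nb}\le\frac{16\eta^2}{x}+\frac{96K\kappa\ell^2}{T^2}.$$

We have $\eta\le\log d+\log(1+x)$, $x\ge(C/4)\log^2d$, and $T\ge(C/4)K\sqrt\kappa\,\ell^2$. Both terms thus tend to zero as $C\to\infty$, uniformly in all other parameters. This proves (7).

The $K$ runs are independent. By Hoeffding's inequality, the conclusion of Lemma 2 holds in more than half of them with probability at least $1-e^{-K/8}\ge1-\rho$. On this event, every relevant call to SELECT has a majority of its inputs within $\epsilon$ of $\mathbf q_1$, where $\epsilon^2=4\cdot10^6\psi\kappa/(nb)$. The selected ball then has radius at most $2\epsilon$ and contains one of those inputs. Its center is therefore within $3\epsilon$ of $\mathbf q_1$.

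By (8), the squared error is $\mathcal O(\psi\kappa K/t)$. This proves (a). It also proves (6), since $\mathcal B(i,R)\supseteq\mathcal B(i,t/48)$. Finally, if $t\ge48D$, then $R=D$ and there is a single center, whose ball is the whole network. ■

*Remark 1.* At most $\ell$ epochs begin by time $t$. The tree variant therefore communicates in only $\mathcal O(K(1+\sqrt\kappa)\ell^3+D\ell)$ of the first $t$ slots, and the gossip variant in $\mathcal O(K(1+\sqrt{a\kappa})\ell^3+KR_g\ell)$. Both counts are polylogarithmic in $t$, whereas the count for C-DIEGO grows as $t\log t$.

## IV. Optimality and Comparison

The following bound applies to every algorithm that moves information at most one hop per slot. Message size, memory, and computation are unrestricted. It combines a two-point argument, as in the single-machine bounds of [4], [5], with a count of the samples that can reach a node.

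**Theorem 2.** *Let $\kappa\ge1$ and $\rho\in(0,1/8]$. Fix a connected graph, a node $i$, a time $t$, and a possibly randomized algorithm. There is a bounded, zero-mean distribution satisfying (1) under which, with probability at least $\rho$,*

$$\operatorname{dist}^2(\mathbf v_{i,t},\mathbf q_1)\ge\frac1{20}\min\Big\{1,\frac{\kappa\ln(1/(4\rho))}{t\,|\mathcal B(i,t)|}\Big\}. \tag{9}$$

The proof is in Appendix C. For $\kappa$ and $\rho$ in this range, there are two consequences.

First, suppose some algorithm guarantees squared error at most $\epsilon<1/20$ at node $i$ at time $t'$, with failure probability below $\rho$. Then (9) forces $t'|\mathcal B(i,t')|\ge\kappa\ln(1/(4\rho))/(20\epsilon)$. By (6), the tree variant reaches the same error, with probability at least $1-\rho$, whenever $t\ge C'(t'+t_\star)$ for an absolute constant $C'$.

Second, the diameter term is necessary on every graph. A shortest path of length $D$ contains at least $D/(3t)$ nodes with disjoint balls of radius $t$, so some node has $|\mathcal B(i,t)|\le3tN/D$. Hence no algorithm can guarantee (5), with a right-hand side below $1/20$, before time $\Omega(D+\kappa/N)$. The time at which the tree variant reaches the centralized rate is thus optimal up to logarithms whenever $D+\kappa/N=\Omega(\sqrt\kappa)$. This includes all paths and rings, since $N+\kappa/N\ge2\sqrt\kappa$.

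The table lists the numbers of rounds or slots after which each method guarantees a small constant error, with logarithms suppressed. The last column is for a ring with $N\asymp\sqrt\kappa\asymp\lambda_1/\Lambda$.

| Method | General bound | Ring example |
|---|---|---|
| C-DIEGO [1] | $\kappa T_{mix}$ or more | $N^4$ |
| Local PCA, then one average [7] | $\kappa+D$ or more | $N^2$ |
| DeEPCA [9], stored data | $g^{-1/2}\lambda_1/\Lambda$ | $N^2$ |
| Accelerated power method [10], stored data | $g^{-1/2}\sqrt{\lambda_1/\Lambda}$ | $N^{3/2}$ |
| **M-Oja, gossip** | $g^{-1/2}+\sqrt{a\kappa}+\kappa/N$ | $N$ |
| **M-Oja, tree** | $D+\sqrt\kappa+\kappa/N$ | $N$ |

In this example, (9) shows that $\Omega(N)$ slots are necessary. The methods of [9], [10] allow different matrices at different nodes, whereas M-Oja relies on the common distribution assumed in [1].

## V. Conclusion

Averaging unnormalized Oja iterates at geometrically spaced scales gives the optimal rate for distributed, streaming PCA with one round per sample and an additive network delay. After a burn-in that is independent of the topology, the error of the tree variant is optimal at every node, up to a constant rescaling of time.

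We have not shown that the burn-in is optimal when $D+\kappa/N\ll\sqrt\kappa$. On networks of very small diameter, global averaging after each mini-batch may start sooner. The best logarithmic factors in the burn-in and the extension to several eigenvectors are also left open.

## Appendix A: Proof of Lemma 1

### Gossip variant

The matrix $\mathbf M_m$ equals $p_m(\mathbf W)$, where

$$p_m(\cos\theta)=\frac{1+2\sum_{k=1}^m\cos k\theta}{2m+1}=\frac{\sin((m+\frac12)\theta)}{(2m+1)\sin(\theta/2)}.$$

Thus $p_m(1)=1$ and

$$p_m(1-u)^2\le\min\{1,1/(m^2u)\}\qquad(0<u\le2). \tag{10}$$

The three-term Chebyshev recurrence applies $\mathbf M_m$ in $m$ rounds. This proves M1.

For M2, fix a node $i$. Let $\mathbf\Pi_u$ be the orthogonal projector onto the eigenspaces of $\mathbf I-\mathbf W$ with eigenvalues in $(0,u]$, and put $\mu(u)=\|\mathbf\Pi_u\mathbf e_i\|^2$. We claim that

$$\mu(u)\le4\sqrt{u/\max\{w,g\}}. \tag{11}$$

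Since $\mu\le1$ and $\mu(u)=0$ for $u<g$, we have $\mu(u)\le\sqrt{u/g}$.

For the bound in terms of $w$, we use the path argument of Lyons and Oveis Gharan [21]. Suppose $\mu=\mu(u)>0$, and let $\mathbf f=\mathbf\Pi_u\mathbf e_i$. Then $\mathbf f(i)=\|\mathbf f\|^2=\mu$, and $\mathbf f$ has a negative entry because $\mathbf f\perp\mathbf 1$. Follow a simple path from $i$ toward such an entry, and stop at the first node where $\mathbf f\le\mu/2$. Say this takes $s$ steps. The first $s$ nodes give $\mu\ge s\mu^2/4$, so $s\le4/\mu$. Cauchy–Schwarz along the path now gives

$$u\mu\ge\mathbf f^T(\mathbf I-\mathbf W)\mathbf f=\sum_{j<k}\mathbf W(j,k)(\mathbf f(j)-\mathbf f(k))^2\ge\frac{w\mu^2}{4s}\ge\frac{w\mu^3}{16}.$$

This proves (11).

The eigenvector $\mathbf 1/\sqrt N$ contributes $1/N$ to $\|\mathbf M_m\mathbf e_i\|^2$. Integrating the bound (10) over its level sets and using (11), we obtain

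$$\|\mathbf M_m\mathbf e_i\|^2\le\frac1N+\int_0^1\mu\Big(\frac1{m^2y}\Big)dy\le\frac1N+\frac{8}{m\sqrt{\max\{w,g\}}}.$$

The members of the family are commuting symmetric contractions, so further factors cannot increase this row norm. This proves M2.

Finally, $\mathbf F\mathbf 1=\mathbf 1$, and each application of $\mathbf F$ takes $R_g$ rounds. On $\mathbf 1^\perp$, the spectrum of $\mathbf W+g\mathbf I$ lies in $[-1,1]$, where $|\mathsf T_{R_g}|\le1$. Also $\mathsf T_{R_g}(1+g)\ge\frac12(1+\sqrt{2g})^{R_g}$. Since $g\le2$ and $\ln(1+y)\ge y/2$ on $[0,2]$,

$$\sum_i\|\mathbf f_i-\mathbf 1/N\|^2\le\frac{N}{\mathsf T_{R_g}(1+g)^2}\le4Ne^{-R_g\sqrt{2g}}\le\frac1N.$$

### Tree variant

We use an ordering of the nodes that goes back to Sekanina [22]. Root a spanning tree and take its depth-first tour. The tour has $2(N-1)$ steps and traverses each tree edge once in each direction. The even-numbered steps are exactly those from odd depth to even depth, so each tree edge occurs in exactly one of them.

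Give the label $p$ to the child endpoint of the edge used in step $2p$. That node occupies position $2p-1$ or $2p$ of the tour. Give the root label and position $0$. Every node now has exactly one label in $\{0,\dots,N-1\}$, and the positions increase with the labels.

Put $m'=\min\{m,N\}$, and split the labels into consecutive blocks with sizes between $m'$ and $2m'-1$. The blocks occupy disjoint tour segments of at most $4m$ steps each. A forward sweep along each segment sums the block's vectors, and a backward sweep distributes their average. No directed link is used twice within a sweep, so all blocks finish in $8m$ rounds.

The resulting matrix $\mathbf M_m$ is a doubly stochastic orthogonal projector, which proves M1. Its rows have squared norm at most $1/m'\le1/m+1/N$. Multiplying on the right by a contraction does not increase row norms. Multiplying on the left by a stochastic matrix takes convex combinations of rows. This proves M2.

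For the output stage, either $i$ is a center or its ball meets the ball of an earlier center. Hence $c(i)$ exists and is scanned no later than $i$, which gives $|\mathcal B(c(i),R)|\ge|\mathcal B(i,R)|$.

The centers' balls are disjoint, so they can all compute their sums at once along breadth-first trees. A node at depth $j\ge1$ sends its $h$th partial sum in round $R-j+h$, and all sums arrive within $R+K$ rounds. For $2R$ further rounds, each node forwards the result of the earliest center it has heard from. After these rounds, node $i$ holds the result of $c(i)$. The origin of every message is known in advance, so no labels need to be sent. ■

## Appendix B: Proof of Lemma 2

Write $\mathbf q=\mathbf q_1$ and $\mathbf P=\mathbf I-\mathbf q\mathbf q^T$, and let $\mathbf z$ be the initial vector. Since $\psi\ge\|\mathbf f_0\|^2\ge1/N$, condition (7) implies

$$\frac{\kappa\eta^2}{Nnb}\le10^{-5}. \tag{12}$$

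*Step 1: the noiseless recursion.* For a sample $\mathbf x$, let $Y=(\mathbf q_1^T\mathbf x)^2+(\mathbf q_2^T\mathbf x)^2$. The matrix in (1) equals $\mathbb E[\|\mathbf x\|^2\mathbf x\mathbf x^T]-\mathbf\Sigma^2$. Adding its quadratic forms at $\mathbf q_1$ and $\mathbf q_2$ gives

$$2v\ge\mathbb E[\|\mathbf x\|^2Y]-\lambda_1^2-\lambda_2^2\ge(\mathbb EY)^2-\lambda_1^2-\lambda_2^2=2\lambda_1\lambda_2.$$

Thus $\lambda_2\le\sqrt v$, and $\alpha_k\lambda_2\le2\sqrt\kappa/\beta\le1$.

Define $\mathbf H_k=(\mathbf I+\alpha_k\mathbf\Sigma)/(1+\alpha_k\lambda_1)$. This symmetric contraction fixes $\mathbf q$, commutes with $\mathbf P$, and satisfies

$$\|\mathbf P\mathbf H_k\|_2=\frac{1+\alpha_k\lambda_2}{1+\alpha_k\lambda_1}\le\frac1{1+\alpha_k\Lambda/2}=\frac{\tau_k}{\tau_k+1}.$$

Put $\mathbf H_{k,l}=\mathbf H_k\cdots\mathbf H_{l+1}$ and $\pi_{k,l}=\prod_{s=l+1}^k\tau_s/(\tau_s+1)$, with empty products equal to the identity and to one. Then $\|\mathbf P\mathbf H_{k,l}\|_2\le\pi_{k,l}\le1$. We will use four estimates:

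$$\pi_{k,l}\,\pi_{l-1,0}\le2\pi_{k,0},\qquad \pi_{n,0}^2\le2^{-\eta},\qquad \alpha_l\le\frac{2\eta}{\Lambda n},\qquad \alpha_l\pi_{n,l}\le\frac8{\Lambda n}. \tag{13}$$

The first holds because $\tau_l\ge1$. The second follows from $\pi_{n,0}\le(1+1/\beta)^{-n/2}$ and $(1+1/\beta)^\beta\ge2$. The third follows from $\tau_l\ge\beta$. For the fourth, if $l\ge n/2$, the product telescopes to

$$\pi_{n,l}=\frac{\tau_l+1}{\tau_n+1}\le\frac{4\tau_l}{n}.$$

If $l<n/2$, then $\alpha_l=\alpha_{n/2}$ and $\pi_{n,l}\le\pi_{n,n/2}$, so the same bound on $\alpha_l\pi_{n,l}$ holds.

*Step 2: an orthogonal expansion.* Divide every $\mathbf u_{i,k}$ by $\prod_{l\le k}(1+\alpha_l\lambda_1)$ and keep the same notation. This common factor does not change the direction of any $\mathbf y_i$. Define

$$\gamma_l=\frac{\alpha_l}{1+\alpha_l\lambda_1}\le\alpha_l,\qquad \boldsymbol\epsilon_{j,l}=(\mathbf A_{j,l}-\mathbf\Sigma)\mathbf u_{j,l-1},\qquad \mathbf\Phi_{k,l}=\mathbf M_{m(k)}\cdots\mathbf M_{m(l)}.$$

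Iterating (3) and using $\mathbf M_m\mathbf 1=\mathbf 1$ gives

$$\mathbf u_{i,k}=\mathbf H_{k,0}\mathbf z+\sum_{l=1}^k\sum_{j=1}^N\gamma_l\,\mathbf\Phi_{k,l}(i,j)\,\mathbf H_{k,l}\,\boldsymbol\epsilon_{j,l}. \tag{14}$$

Given $\mathbf z$ and all batches before the $l$th, the matrices $\mathbf A_{j,l}-\mathbf\Sigma$ are centered and independent over $j$. Hence the cross second-moment matrix of any two distinct terms in (14) is zero.

Define

$$\sigma_k=\max_i\|\mathbb E[\mathbf u_{i,k}\mathbf u_{i,k}^T]\|_2,\qquad \omega_k=\max_i\mathbb E\|\mathbf P\mathbf u_{i,k}\|^2.$$

We have $\mathbb E[(\mathbf A_{j,l}-\mathbf\Sigma)^2]\preceq(v/b)\mathbf I$, and $\mathbf A_{j,l}$ is independent of $\mathbf u_{j,l-1}$. Therefore

$$\mathbb E[\boldsymbol\epsilon_{j,l}\boldsymbol\epsilon_{j,l}^T]\preceq\frac vb\,\sigma_{l-1}\mathbf I,\qquad \mathbb E\|\boldsymbol\epsilon_{j,l}\|^2\le\frac vb(\sigma_{l-1}+\omega_{l-1}). \tag{15}$$

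In particular, all these moments are finite by induction.

*Step 3: stability at every node.* Any $s$ consecutive integers include a multiple of the largest power of two not exceeding $s$. Thus $\mathbf\Phi_{k,l}$ has a factor $\mathbf M_m$ with $m>(k-l+1)/2$. By M2,

$$\phi_{k,l}:=\max_i\sum_j\mathbf\Phi_{k,l}(i,j)^2\le\frac{2a}{k-l+1}+\frac1N.$$

Set $\theta_{k,l}=(v/b)\alpha_l^2\phi_{k,l}$. For every $k\le n$, (7) and (12) give

$$\sum_{l=1}^k\theta_{k,l}\le\frac{4\kappa}{b\beta^2}\Big(2aL+\frac nN\Big)\le\frac{a\kappa}{\beta^2}+\frac{4\kappa\eta^2}{Nnb}\le\frac18. \tag{16}$$

Taking second moments in (14) and using (15) yields

$$\sigma_k\le1+\sum_{l\le k}\theta_{k,l}\sigma_{l-1},\qquad \omega_k\le d\pi_{k,0}^2+\sum_{l\le k}\theta_{k,l}\pi_{k,l}^2(\sigma_{l-1}+\omega_{l-1}).$$

Since $\sigma_0=1$, the first inequality and (16) give $\sigma_k\le2$ for all $k\le n$.

We claim that $\omega_k\le2d\pi_{k,0}^2+2$. This holds for $k=0$. If it holds for all indices below $k$, then (13) gives, for $l\le k$,

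$$\pi_{k,l}^2(\sigma_{l-1}+\omega_{l-1})\le8d\pi_{k,0}^2+4\pi_{k,l}^2. \tag{17}$$

Together with (16), this yields $\omega_k\le2d\pi_{k,0}^2+1/2$ and completes the induction.

*Step 4: weighted averages.* For a deterministic $\mathbf f\in\mathbb R^N$, define

$$\boldsymbol\xi(\mathbf f)=\sum_{l=1}^n\sum_{j=1}^N\gamma_l\,[\mathbf\Phi_{n,l}^T\mathbf f]_j\,\mathbf H_{n,l}\,\boldsymbol\epsilon_{j,l}.$$

This is linear in $\mathbf f$, so (14) gives

$$\mathbf y_i=\mathbf H_{n,0}\mathbf z+\boldsymbol\xi(\mathbf f_0)+\boldsymbol\xi(\mathbf f_i-\mathbf f_0). \tag{18}$$

By M1, $\|\mathbf\Phi_{n,l}^T\mathbf f\|\le\|\mathbf f\|$. Orthogonality, (13), (15), and (17) then give

$$\mathbb E(\mathbf q^T\boldsymbol\xi(\mathbf f))^2\le\frac{2v}b\|\mathbf f\|^2\sum_l\alpha_l^2\le\frac{8\kappa\eta^2}{nb}\|\mathbf f\|^2, \tag{19}$$

$$\begin{aligned}
\mathbb E\|\mathbf P\boldsymbol\xi(\mathbf f)\|^2&\le\frac vb\|\mathbf f\|^2\sum_l\alpha_l^2\big(8d\pi_{n,0}^2+4\pi_{n,l}^2\big)\\
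&\le\frac{\kappa}{nb}\big(32\eta^2d2^{-\eta}+256\big)\|\mathbf f\|^2\le\frac{257\kappa}{nb}\|\mathbf f\|^2.
\end{aligned}\tag{20}$$

The last inequality uses the third condition of (7) and (12).

*Step 5: the angle.* Let

$$Q=(\mathbf q^T\boldsymbol\xi(\mathbf f_0))^2+\sum_i(\mathbf q^T\boldsymbol\xi(\mathbf f_i-\mathbf f_0))^2,$$

$$Z=\|\mathbf P\mathbf H_{n,0}\mathbf z\|^2+\|\mathbf P\boldsymbol\xi(\mathbf f_0)\|^2+\sum_i\|\mathbf P\boldsymbol\xi(\mathbf f_i-\mathbf f_0)\|^2.$$

By (19) and (7), $\mathbb EQ\le8\cdot10^{-5}$. Since $\mathbb E\|\mathbf P\mathbf H_{n,0}\mathbf z\|^2\le d2^{-\eta}\le\psi\kappa/(nb)$, (20) gives $\mathbb EZ\le258\psi\kappa/(nb)$. Consider the events

$$|\mathbf q^T\mathbf z|\ge\frac1{10},\qquad Q\le\frac1{800},\qquad Z\le12\cdot258\,\frac{\psi\kappa}{nb}.$$

The first fails with probability at most $0.08$, because $\mathbf q^T\mathbf z$ is standard normal. By Markov's inequality, the others fail with probabilities at most $0.064$ and $1/12$. All three therefore hold with probability greater than $3/4$.

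On their intersection, (18) gives $|\mathbf q^T\mathbf y_i|\ge1/10-\sqrt{2Q}\ge1/20$ and $\|\mathbf P\mathbf y_i\|^2\le3Z$ for every $i$. Hence

$$\operatorname{dist}^2(\mathbf y_i,\mathbf q)\le1200Z\le4\cdot10^6\,\frac{\psi\kappa}{nb}.\qquad ■$$

## Appendix C: Proof of Theorem 2

The estimate $\mathbf v_{i,t}$ is a function of the algorithm's random choices and of the $S=t|\mathcal B(i,t)|$ samples received in $\mathcal B(i,t)$ by time $t$. Put

$$h=\ln\frac1{4\rho},\qquad r=\sqrt{4v+\Lambda^2},\qquad \mu=\frac\Lambda r,\qquad \epsilon=\min\Big\{\frac12,\sqrt{\frac h{3S}}\Big\},\qquad \nu=(1-\mu)\epsilon.$$

For $s\in\{+1,-1\}$, let $P_s$ be the law of $\mathbf x=\pm\sqrt r(\cos\varphi,\sin\varphi,0,\dots,0)^T$, with an independent uniform sign. The angle $\varphi$ takes the values $0$, $\pi/4$, and $-\pi/4$ with respective probabilities

$$\mu,\qquad (1-\mu)\frac{1+s\epsilon}2,\qquad (1-\mu)\frac{1-s\epsilon}2.$$

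On the first two coordinates, $\mathbf x\mathbf x^T=\frac r2(\mathbf I+\mathbf J)$, where

$$\mathbf J=\begin{pmatrix}\cos2\varphi&\sin2\varphi\\ \sin2\varphi&-\cos2\varphi\end{pmatrix},\qquad \mathbf J^2=\mathbf I,\qquad \mathbb E\mathbf J=\begin{pmatrix}\mu&s\nu\\ s\nu&-\mu\end{pmatrix}.$$

The eigengap is $r\sqrt{\mu^2+\nu^2}\ge\Lambda$, and the variance in (1) is $\frac{r^2}4(1-\mu^2-\nu^2)\le v$. Both laws thus satisfy (1).

Their dominant eigenvectors make an angle $\vartheta$ with each other, where

$$\tan\vartheta=\nu/\mu=\epsilon(\sqrt{1+4\kappa}-1)\ge\epsilon\sqrt\kappa,$$

using $\kappa\ge1$. It follows that $\tan^2\vartheta\ge\frac14\min\{1,\kappa h/S\}$, and so

$$\sin^2\vartheta\ge\tfrac15\min\{1,\kappa h/S\}. \tag{21}$$

On the other hand,

$$\mathrm{KL}(P_{+1}^{\otimes S}\,\|\,P_{-1}^{\otimes S})=S(1-\mu)\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3S\epsilon^2\le h.$$

Including the algorithm's independent randomness does not change this divergence.

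The Bretagnolle–Huber inequality [23, Lemma 2.6] states that $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any probability measures $P,P'$ and any event $A$. Let $A$ be the event that $\mathbf v_{i,t}$ is at distance less than $\frac12\sin\vartheta$ from the dominant eigenvector of $P_{+1}$. On $A$, its distance from the dominant eigenvector of $P_{-1}$ exceeds $\frac12\sin\vartheta$. Since $\frac12e^{-h}=2\rho$, under one of the two laws the error is at least $\frac12\sin\vartheta$ with probability at least $\rho$. Combining this with (21) proves (9). ■
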